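# A Short Proof of Dey's Bound on the Split Rank of Intersection Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under an assumption that some of the columns determine a generalized simplex, Dey associated with an intersection cut a polyhedron called the *restricted lattice-free set*. He proved that if this polyhedron contains $l$ integer points, no two on a common facet, then the cut has split rank at least $\lceil \log_2 l\rceil$. This note gives a short, self-contained proof. Under the same assumption, we show that if the cut has split rank $k$, then any finite set of integer points of the polyhedron is covered by at most $2^k$ facets. Dey's bound follows at once. The induction rests on a single identity between explicit points.

Split cuts are a standard yardstick for cutting planes in mixed integer programming. The *split rank* of an inequality counts the rounds of split cuts needed to derive it, so a lower bound on the rank measures what is gained by adding the inequality directly.

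We consider the set

$$x=f+\sum_{i=1}^n r^iy_i,\qquad x\in\mathbb Z^m,\quad y\in\mathbb R^n_+, \tag{1}$$

with $r^i\in\mathbb Q^m$ and $f\in\mathbb Q^m\setminus\mathbb Z^m$, and its *intersection cuts* (Balas [1]). Under Assumption 1 below, Dey [8, Theorem 8] bounded the split rank of such a cut from below by $\lceil\log_2 l\rceil$, given $l$ integer points of the restricted lattice-free set of which no two share a facet.

We prove this theorem as follows. Lift some of the integer points to solutions of (1) at which the cut is tight. Add them up, subtract one fixed small vector, and divide by their number. The resulting point violates the cut. If the linear relaxation already excludes it, then the chosen integer points lie on one facet. If a split excludes it, then the points formed in the same way from each side of the split were excluded a round earlier. So $k$ rounds yield a cover by at most $2^k$ facets.

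Section 1 gives the definitions and reviews earlier work. Section 2 contains the proof and its application to mixing inequalities. Section 3 compares the proof with the original one.

## 1 Split Rank: Definitions and Earlier Work

Let $M^0\subseteq\mathbb R^m\times\mathbb R^n$ be a polyhedron, and let $M^I$ be the set of its points $(x,y)$ with $x\in\mathbb Z^m$.

**Definition 1 (Split closure and split rank)** *For $k\ge0$, $a\in\mathbb Z^m$ and $c\in\mathbb Z$, let*

$$M^k_{a,c}=\operatorname{conv}\{(x,y)\in M^k \mid a^Tx\le c\ \text{ or }\ a^Tx\ge c+1\},\qquad M^{k+1}=\bigcap_{a,c}M^k_{a,c}.$$

*The split rank of an inequality valid for $M^I$ is the least $k$ such that it is valid for $M^k$. The rank is infinite if there is no such $k$.*

Integer vectors satisfy every such disjunction, so each $M^k_{a,c}$ contains $M^I$.

Cook, Kannan and Schrijver [5] introduced the split closure and found an inequality of infinite rank. Dey and Louveaux [9] characterized the intersection cuts of infinite rank when $m=2$. Basu, Cornuéjols and Margot [2] did so for all $m$, for rational lattice-free polytopes with a column pointing at each vertex. Bodur, Del Pia, Dey and Molinaro [3] gave lower bounds, logarithmic in the integrality gap, for packing and covering problems. Dash and Günlük [7] showed that an $n$-row mixing inequality has rank at most $n$.

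The closest work is Dey's own proof [8], the only proof of his theorem that we know. We use none of its propositions, but we keep two of its ideas: moving averages of tight solutions in a direction that leaves $x$ fixed, and dividing the integer points between the sides of a split. Following explicit points through successive closures is also a classical way to bound ranks; see Chvátal, Cook and Hartmann [4] and Cornuéjols and Li [6].

## 2 The Lower Bound

Let $R$ be the matrix with columns $r^1,\dots,r^n$, and let $M^0=\{(x,y)\mid x=f+Ry,\ y\ge0\}$. Let $P\subseteq\mathbb R^m$ be a convex set whose interior contains $f$ and no integer point. Put $\psi(r)=\inf\{t>0\mid f+r/t\in P\}$ and $\pi_i=\psi(r^i)\ge0$. The intersection cut of $P$ is

$$\pi^Ty\ge1. \tag{2}$$

It is valid for (1), since $\psi$ is sublinear and hence $\pi^Ty\ge\psi(x-f)\ge1$ on $M^I$. The proofs below use only that $\pi\ge0$ and that (2) is valid. Unit vectors are written $e^i$.

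### 2.1 The General Case

The argument has two steps.

- Step 1: We put barycentric coordinates on the restricted lattice-free set (Proposition 3).
- Step 2: We turn $k$ rounds of split cuts into a cover by at most $2^k$ facets (Theorem 4).

The following assumption and definition are Dey's. For $S\subseteq\{1,\dots,n\}$, write $S_v=\{i\in S\mid\pi_i>0\}$ and $S_r=S\setminus S_v$. For $i\in S_v$, let $v^i=f+r^i/\pi_i$.

**Assumption 1:** There is a set $S$ with $S_v\neq\emptyset$ such that

$$\tilde Q=\operatorname{conv}\{v^i\mid i\in S_v\}+\operatorname{cone}\{r^i\mid i\in S_r\}$$

is a generalized simplex, meaning that $\dim\tilde Q=|S|-1$, and such that $f\in\operatorname{aff}\tilde Q$. □

**Definition 2 (Restricted lattice-free set)** *For such a set $S$, the restricted lattice-free set is the polyhedron*

$$Q=\operatorname{conv}\big(\{f\}\cup\{v^i\mid i\in S_v\}\big)+\operatorname{cone}\{r^i\mid i\in S_r\}.$$

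Thus $Q$ is the convex hull of $\tilde Q\cup\{f\}$, taken closed so that it is a polyhedron in the unbounded case too. We do not require $Q$ to be bounded or full-dimensional, or $f$ to lie in $\tilde Q$.

**Proposition 3** *Under Assumption 1 there is an affine map $\sigma:\operatorname{aff}Q\to\mathbb R^n$ with the following properties.*

(a) *For all $x\in\operatorname{aff}Q$, we have $f+R\sigma(x)=x$ and $\pi^T\sigma(x)=1$. In particular $R\sigma(f)=0$.*

(b) *For every integer point $u\in Q$, we have $\sigma(u)\ge0$.*

(c) *If $\sigma_i(f)>0$, then any nonempty subset of $Q$ on which $\sigma_i$ vanishes lies in a facet of $Q$.*

**Proof:** Let $H$ be the affine space of vectors $y$ supported on $S$ with $\pi^Ty=1$. The map $y\mapsto f+Ry$ sends $H\cap\mathbb R^n_+$ onto $\tilde Q$, and $\dim H=|S|-1=\dim\tilde Q$. It is therefore a bijection from $H$ to $\operatorname{aff}\tilde Q=\operatorname{aff}Q$. Its inverse $\sigma$ satisfies (a).

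By Definition 2, each $x\in Q$ equals $f+Ry$ for some $y\ge0$ supported on $S$ with $t:=1-\pi^Ty\ge0$. Then

$$\sigma(x)=y+t\,\sigma(f),$$

because the right side lies in $H$ and is mapped to $x$. If $x$ is integer, then (2) forces $t=0$, which gives (b). If $\sigma_i(f)>0$, then $\sigma_i$ is nonnegative on $Q$ and positive at $f\in Q$. Its zero set in $Q$ is thus a proper face, which gives (c). □

**Theorem 4** *Suppose that Assumption 1 holds, and let $U$ be a finite nonempty set of integer points of $Q$. If (2) is valid for $M^k$, then $U$ is covered by at most $2^k$ facets of $Q$.*

*In particular, if $Q$ contains $l$ integer points, no two on a common facet, then the split rank of (2) is at least $\lceil\log_2l\rceil$.*

**Proof:** For $u\in U$, the point $p(u)=(u,\sigma(u))$ lies in $M^I$ by (a) and (b). Since $U$ is finite, we can fix $\varepsilon>0$ such that

$$\varepsilon\,\sigma_i(f)\le\sigma_i(u)\quad\text{whenever } u\in U \text{ and } \sigma_i(u)>0. \tag{3}$$

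For nonempty $V\subseteq U$, define

$$z(V)=\frac1{|V|}\Big(\sum_{u\in V}p(u)-\big(0,\varepsilon\sigma(f)\big)\Big). \tag{4}$$

By (a), this point satisfies $x=f+Ry$ and has $\pi^Ty=1-\varepsilon/|V|$, so it violates (2). It therefore suffices to prove the following claim and apply it to $V=U$.

*Claim: if $z(V)\notin M^k$, then $V$ is covered by at most $2^k$ facets of $Q$.*

Let $k=0$. Then some $y$-coordinate of $z(V)$ is negative, that is, $\sum_{u\in V}\sigma_i(u)<\varepsilon\sigma_i(f)$ for some $i$. The summands are nonnegative, so $\sigma_i(f)>0$, and by (3) they are all zero. By (c), $V$ lies in one facet.

Let $k\ge1$. Then $z(V)\notin C:=M^{k-1}_{a,c}$ for some $a$ and $c$. The disjunction divides $V$ into at most two nonempty parts. For either part $W$, formula (4) gives the convex combination

$$z(V)=\frac{|W|}{|V|}\,z(W)+\frac1{|V|}\sum_{u\in V\setminus W}p(u). \tag{5}$$

Every $p(u)$ lies in the convex set $C$, so $z(W)\notin C$. But $z(W)$ satisfies the disjunction, since its $x$-part is the average of $W$. Hence $z(W)\notin M^{k-1}$. By induction each part is covered by at most $2^{k-1}$ facets, and the claim follows.

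Finally, if no two points of $U$ share a facet, then the cover gives $|U|\le2^k$. □

The same proof gives Dey's extension to side constraints [8, Corollary 9].

**Corollary 5** *Suppose that Assumption 1 holds and that constraints $Ax\le b$ are added to $M^0$. The conclusions of Theorem 4 remain true for integer points of $Q$ that satisfy these constraints.*

**Proof:** The points $p(u)$ remain feasible. The $x$-part of $z(V)$ is the average of $V$, so it satisfies $Ax\le b$. Thus $z(V)\notin M^0$ still means that a $y$-coordinate is negative, and the proof is unchanged. □

The covering statement can give a better bound than the one on pairs of points.

**Example 6** Let $t\ge1$ be an integer, let $m\ge2t$, and let $P=\operatorname{conv}\{0,te^1,\dots,te^m\}$. Take a rational $f$ in the interior of $P$, and let the columns be the $m+1$ vectors from $f$ to the vertices. Assumption 1 holds exactly when $S$ consists of all the columns, and then $Q=P$.

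The facet slacks $x_1,\dots,x_m,\ t-\sum_ix_i$ identify the integer points of $P$ with the lists of $m+1$ nonnegative integers summing to $t$. At most $t$ slacks are positive, so $P$ is lattice-free and any two of its integer points share a facet. Hence $\lceil\log_2l\rceil=0$. On the other hand, any $t$ facets miss the integer point that has slack $1$ on each of them. So Theorem 4 gives rank at least $\lceil\log_2(t+1)\rceil$. □

### 2.2 Mixing Inequalities

We now recover Dey's main application [8, Proposition 12]. Let $0=f_0<f_1<\dots<f_n<1$ be rational, and put $g_i=f_i-f_{i-1}$ for $1\le i\le n$. Günlük and Pochet [10] showed that the mixing inequality

$$y_0+\sum_{i=1}^ng_ix_i\ge f_n \tag{6}$$

is valid for $\{(x,y_0)\in\mathbb Z^n\times\mathbb R_+\mid x_i+y_0\ge f_i,\ 1\le i\le n\}$.

**Proposition 7** *If $0<f_1<\dots<f_n<1$, then (6) has split rank at least $\lceil\log_2(n+1)\rceil$.*

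**Proof:** With slack variables the rows read $x_i=f_i-y_0+y_i$, a system of the form (1) with columns indexed by $0,\dots,n$. Put $g_0=1-f_n$ and $D=\sum_{i=1}^ng_i(1-f_i)>0$. Then (6) becomes $\pi^Ty\ge1$ with $\pi=g/D>0$.

The kernel of $R$ is spanned by the all-ones vector $\mathbf 1$, and $\pi^T\mathbf 1=1/D\ne0$. So $y\mapsto f+Ry$ maps $\{\pi^Ty=1\}$ bijectively onto $\mathbb R^n$, and Assumption 1 holds with $S=\{0,\dots,n\}$. Since $\sigma(f)=D\mathbf 1>0$, the set $Q=\tilde Q$ is a simplex whose facets are given by $\sigma_i=0$.

For $0\le j\le n$, let $u^j\in\{0,1\}^n$ consist of $j$ zeros followed by ones. Substitution in Proposition 3(a) gives

$$\sigma_i(u^j)=\begin{cases}f_j-f_i&\text{if }0\le i\le j,\\ 1+f_j-f_i&\text{if }j<i\le n.\end{cases}$$

This is zero for $i=j$ and positive otherwise. So $u^j$ lies on the $j$th facet and on no other, and Theorem 4 applies with $l=n+1$. □

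## 3 Discussion

The difficulty in a lower bound of this kind is that one point must survive infinitely many splits at once. The proof in [8] introduces a maximal admissible displacement for each subset of points, each weight vector and each round. It shows that each split leaves a positive displacement depending only on the partition that the split induces, and then minimizes over the partitions. In (4), a fixed vector is subtracted from the *sum* of the points. Identity (5) then holds exactly for every part of every partition. The weights, the maximal displacements and the minimization all disappear, and one $\varepsilon$ serves in every round.

The geometry is shorter as well. In [8], the direction of displacement and the lifted points are constructed separately, an auxiliary weaker cut is introduced, and the base case analyzes relative interiors of faces of the simplex. Here the direction and the lifts are values of one map $\sigma$, and no auxiliary cut is needed. In the base case, the violated constraint $y_i\ge0$ itself names the facet.

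The simplex condition in Assumption 1 is used only to define $\sigma$, but it cannot be dropped. Take $m\ge2$, $f=\frac12\mathbf 1$, the columns $\pm e^i$ with variables $y_i^\pm$, and $P=\{x\mid\|x-f\|_1\le m/2\}$. No two of the $2^m$ points of $\{0,1\}^m$ share a facet of $P$. Yet the cut $\sum_i(y_i^++y_i^-)\ge m/2$ has rank one, being the sum of the split cuts $y_i^++y_i^-\ge\frac12$.

Finally, the covering bound is always finite, as Dey's is. It does not detect the cuts of infinite rank studied in [2, 5, 9], which include those of Example 6 with $t\ge2$.
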